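# Competing Treatments Calibrate Each Other

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several experimenters compete for the same subjects, many treatments are delivered at low ranks, where their effect is discounted. In the model of Stoica, Nastl and Hardt (2024), these samples help an experimenter who knows the discount factors, but not one who has to estimate them alone. We ask what this knowledge is worth once competitors pool their data. Our main result determines the minimax squared error at every pure Nash equilibrium, relative to known discount factors and averaged over the $k$ experimenters. With Gaussian outcomes and budgets $\omega(k\log k)$, it equals $1+\bar B/n+o(1)\le 2+o(1)$, where $\bar B$ is the mean budget and $n$ is the number of subjects. Without pooling, it can be of order $k$. The result requires no lower bound on the treatment effects. For fixed $k$, we prove a Cramér–Rao counterpart with the sharp constant $2-1/k$, and show that it fails away from equilibrium.

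## 1 Introduction

Randomized experiments often share their subjects. On an advertising platform, many advertisers test campaigns on the same users, and competition decides whose ad comes first. Each advertiser wants to know the effect of its ad in the top position, yet most of its data may come from further down the page.

Stoica, Nastl and Hardt (2024) model this situation as a game. A treatment at rank $r$ has $\alpha_r$ times its top-rank effect, so a sample at that rank is worth $\alpha_r^2$ top-rank samples. Treatment administrators bid on subjects to maximize the total value of their sample.

This accounting assumes that the discount factors $\alpha_r$ are known. An advertiser who does not know them acquires a new unknown with every new rank, and is left with its top-rank data. In a crowded market, this can cost a factor as large as the number of competitors. The same competitors, however, are running experiments that involve the same discount factors. This suggests a question:

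> *If competitors pool their data, does anyone need to know the discount factors?*

There are two reasons for doubt. Each competitor brings its own unknown effect, which may be too weak to reveal anything about position. Moreover, the data are collected through selfish bidding, with no regard for calibration. We show that at equilibrium, not knowing the discount factors nevertheless costs at most a factor of two on average.

### 1.1 Our contribution

We first compute who pays for calibration when the effects are fixed. If all subjects attract equally many bids, the relative excess variances of all $k$ administrators add up to the excess that a *single* administrator would suffer alone. At any pure equilibrium, they add up to at most $k-1$. For other bids, the sum can exceed $k^2/4$.

Such variance calculations say little about weak effects, for which the discount factors cannot be estimated accurately. Our main result covers all effect sizes at once. We construct an estimator and prove a matching lower bound. Together they show that the minimax cost of unknown discount factors is one plus the fraction of subjects on which the average administrator can afford to bid.

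To cover every pure equilibrium, we also characterize these equilibria for nonincreasing discount factors. They do not depend on the discount factors, so this knowledge is not needed for bidding either.

### 1.2 Related work

The closest work is that of Stoica et al. (2024), whose game extends the budget allocation model of Maehara et al. (2015). They show that one administrator gains nothing by estimating the discount factors from a split of its own sample. They also identify a class of equilibria, conjecture that there are no others, and prove this for two administrators. They do not consider joint estimation. Waisman et al. (2019) study interference between parallel advertising experiments, and Colin-Mourre et al. (2026) design contracts for data sharing between competitors.

Learning position bias across many items is an established idea in information retrieval (Joachims et al., 2017; Agarwal et al., 2019). Similarly, Bibaut et al. (2024) learn relations between outcome metrics from many weak experiments. Their noise-corrected moment estimator is the model for the one we use in uncrowded markets. Our target is the error in the treatment effects themselves, with sharp constants, when the number of ranks grows with the number of experiments.

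Our tools come from three areas. The trace identity behind Theorem 2.2 is a form of the classical relation between a block design and its dual (Patterson and Williams, 1976). The lower bound uses the van Trees method of Gill and Levit (1995). The estimator for crowded markets uses the singular value shrinker that Gavish and Donoho (2017) derived for operator norm loss, and the limits of Benaych-Georges and Nadakuditi (2012). Gavish and Donoho measure the loss over a whole matrix at fixed signal strength. We need the risk of one column, uniformly in the signal. Matsuda and Strawderman (2022) study column risks for the Efron–Morris estimator, but its risk per column exceeds the number of columns even at zero signal, which is too large here.

## 2 Games and objectives

We use the game of Stoica et al. There are $k\ge2$ administrators (admins) and $n$ subject slots. Admin $a$ has an integer budget $1\le B_a\le n$ and places nonnegative integer bids $x_{at}$ with $\sum_t x_{at}\le B_a$. We write $\bar B$ for the mean budget. The *load* of slot $t$ is $\sum_a x_{at}$.

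**Allocation rule.** Fix $p\in(0,1)$ and let $q=1-p$. Slots are allocated independently, each in $k$ rounds. In round $r$, every admin who is still unranked on slot $t$ becomes active independently with probability $1-q^{x_{at}}$. A uniformly random active admin receives rank $r$. If nobody is active, the rank stays empty.

Let $n_{ar}$ be the number of slots that admin $a$ receives at rank $r$, and let $N_{ar}=\mathbb E\,n_{ar}$.

**Assumption 2.1 (Outcomes).** The effects satisfy $|\tau_a|\le1$, and the common discount factors satisfy $1=\alpha_1\ge\alpha_2\ge\dots\ge\alpha_k\ge0$. Each slot that admin $a$ receives at rank $r$ yields a measured effect with distribution $\mathcal N(\tau_a\alpha_r,1)$. Given the allocation, all measurements are independent.

Up to constants for the noise level and the treatment probability, these are the instances behind the minimax lower bound of Stoica et al. Their general outcome model is broader. We specialize it in order to obtain exact constants.

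### 2.1 Measuring the cost of unknown discount factors

In the sample value game $\mathcal G_{\rm SV}$, admin $a$ maximizes
$$S_a=\sum_{r=1}^kN_{ar}\alpha_r^2 .$$
If $\alpha$ is known, $S_a$ is the Fisher information for $\tau_a$, so $1/S_a$ is the benchmark error. Now let $\hat\tau$ be an estimator that sees the bids and everyone's data, but not $\alpha$. Its **relative error** is
$$\Pi(\hat\tau;\tau,\alpha)=\frac1k\sum_{a=1}^kS_a\,\mathbb E(\hat\tau_a-\tau_a)^2 .$$

An admin who uses only rank 1 has information $N_{a1}$. The resulting loss factors, for one admin and for the market, are
$$\kappa_a=\frac{S_a}{N_{a1}},\qquad \kappa=\frac{\sum_aS_a}{\sum_aN_{a1}} .$$
When all bids are $0$ or $1$, we have $N_{ar}\le N_{a1}$ by Lemma A.1, and hence $1\le\kappa\le\|\alpha\|_2^2\le k$.

For fixed effects we use a second measure. Suppose that $\tau\ne0$ and that every admin bids somewhere. Let $J$ be the Fisher information of the pooled data for $(\tau_1,\dots,\tau_k,\alpha_2,\dots,\alpha_k)$, and let $V_a=(J^{-1})_{aa}$. This is the Cramér–Rao variance for $\tau_a$, which least squares attains asymptotically when the market is repeated. The **excess variance** of admin $a$ is
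$$\rho_a=S_aV_a-1\ge0 .$$
An isolated admin with $\tau_a\ne0$ has $k$ means and $k$ free parameters. Its Cramér–Rao variance is $1/N_{a1}$, and its excess is $\kappa_a-1$.

### 2.2 Main results

Our first result applies to all bids in $\{0,1\}$. By Proposition 4.1, this includes every pure equilibrium.

**Theorem 2.2.** *Suppose that all bids are $0$ or $1$, all budgets are spent, and $\tau\neq0$.*

*(a) We have $\sum_a\rho_a\le\sum_{r\ge2}\alpha_r^2$. In particular, $\frac1k\sum_aS_aV_a\le2-\frac1k$.*

*(b) If all nonempty slots have the same load, then $\kappa_a=\kappa$ for all $a$, and*
$$\rho_a=(\kappa-1)\,\frac{B_a\tau_a^2}{\sum_bB_b\tau_b^2}.$$

Part (b) says that the market pays the isolated admin's excess exactly once. It also shows that $2-1/k$ is sharp: with $B_a=n$ and $\alpha\equiv1$, we have $\kappa\to k$ as $p\to1$.

Our main result holds uniformly over the effects. Let $N_{\min}=\min_aN_{a1}$.

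**Theorem 2.3.** *Fix $p$. Consider markets with $k\to\infty$, each at a pure Nash equilibrium of $\mathcal G_{\rm SV}$, such that $N_{\min}=\omega(\log k)$.*

*(a) There is an estimator such that, uniformly over all $(\tau,\alpha)$ in Assumption 2.1,*
$$\Pi(\hat\tau;\tau,\alpha)\le1+\frac\kappa k+o(1).$$

*(b) The minimax relative error is*
$$\inf_{\hat\tau}\sup_{\tau,\alpha}\Pi(\hat\tau;\tau,\alpha)=1+\frac{\bar B}n+o(1).$$

*(c) If each $\hat\tau_a$ may use only the data of admin $a$, the minimax relative error is at least $(1-o(1))\,k\bar B/n-O(1)$.*

At equilibrium $N_{a1}\ge pB_a/k$, so budgets $\omega(k\log k)$ suffice. This includes the regime $B_a=\omega(k^2)$ of Stoica et al.

By part (a), knowing $\alpha$ gives no asymptotic advantage whenever $\|\alpha\|_2^2=o(k)$. For example, let $\alpha_r=r^{-1/2}$ and let everyone bid on every slot. Isolated admins lose a factor of about $\log k$, whereas pooling loses $1+o(1)$.

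*Proof sketch for Theorem 2.3.* At equilibrium, loads differ by at most one. In a crowded market, all admins therefore see nearly the same distribution of ranks. Their standardized averages form a $k\times k$ matrix of rank one plus Gaussian noise, and the effects are encoded in its first column. We estimate that column by shrinking the top singular value. In an uncrowded market, only boundedly many ranks matter, and a moment estimator suffices. The lower bound comes from a change of parameters that only rank 1 can detect. Full proofs are in the Appendix.

## 3 A causal inference analysis of pooled estimation

### 3.1 A lower bound

Multiply every $\tau_a$ by the same number, and divide $\alpha_2,\dots,\alpha_k$ by it. No outcome below rank 1 changes in distribution. The common scale of the effects must therefore be learned from rank 1.

To quantify this, write $\alpha^\beta=(1,\beta\alpha_2,\dots,\beta\alpha_k)$.

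**Theorem 3.1 (Local minimax lower bound).** *There is an absolute constant $C$ with the following property. Fix any bids and any $\alpha$, and suppose that $\delta=N_{\min}^{-1/4}\le1/2$. Every estimator satisfies*
$$\sup_{\tau\in[1-\delta,1]^k,\ \beta\in[1-\delta,1]}\Pi(\hat\tau;\tau,\alpha^\beta)\ \ge\ (1-C\delta)\Big(1+\frac{\kappa-2}k\Big).$$
*If each $\hat\tau_a$ uses only the data of admin $a$, the supremum is at least $(1-C\delta)\frac1k\sum_a\kappa_a$. Here $\kappa$ and $\kappa_a$ are evaluated at $\alpha$.*

Thus the bound in Theorem 2.3(a) is optimal in a shrinking neighborhood of every sequence of discount factors.

### 3.2 An estimator that attains it

Suppose we observe a $k\times k$ matrix $X=M+Z$. Here $M=\theta v^\top$ with $\|v\|=1$, and $Z$ has independent standard normal entries. Let $(y,\hat u,\hat v)$ be the top singular value and singular vectors of $X/\sqrt k$. For $\varepsilon\in(0,1/2)$, define
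$$\hat M=\sqrt k\,\eta(y)\,\hat u\hat v^\top,\qquad
\eta(y)=\begin{cases}\frac12\big(y+\sqrt{y^2-4}\big)&\text{if }y>1+\varepsilon+\frac1{1+\varepsilon},\\[2pt]0&\text{otherwise.}\end{cases}$$

**Lemma 3.2.** *For fixed $\varepsilon$ and $k\to\infty$, uniformly over $\theta\in\mathbb R^k$ and unit vectors $v$,*
$$\mathbb E\|(\hat M-M)e_1\|^2\le\big((1+\varepsilon)^2+o(1)\big)\big(1+(k-1)v_1^2\big).$$

In our application $v_1^2\approx1/\kappa$, and the relative error is about $\kappa/k$ times this column risk. This gives $1+\kappa/k+o(1)$.

The estimator has a simple form. We have $\hat Me_1=Xw$ with $w=(\eta(y)/y)\,\hat v_1\hat v$. A platform can compute $w$ from $X^\top X$ and publish it. Each admin then takes a weighted sum of its own row.

## 4 Nash equilibria without the discount factors

Call an allocation of bids *balanced* if all budgets are spent, all bids are $0$ or $1$, and any two loads differ by at most one.

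**Proposition 4.1.** *For every nonincreasing $\alpha$, the pure Nash equilibria of $\mathcal G_{\rm SV}$ are exactly the balanced allocations.*

That balanced allocations are equilibria is Lemma 4.1 of Stoica et al., and the converse is their Conjecture 4.2. We prove both directions, since the first also needs the monotonicity of $\alpha$. To see this, take four admins with budget one, two slots, $p\approx1$ and $(\alpha_1,\alpha_2,\alpha_3)\approx(1,0,1)$. A balanced allocation gives each admin about $1/2$, while switching slots gives about $2/3$.

Pooling changes each admin's error, and could therefore change its incentives. For most admins the change is small when $\|\alpha\|_2^2\ll k$.

**Corollary 4.2.** *Let $\tau\ne0$ and $\delta>0$. At a balanced allocation, at most $(\|\alpha\|_2^2-1)/\delta$ admins can reduce their pooled variance $V_a$ by a factor greater than $1+\delta$ through a unilateral deviation.*

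Finally, the guarantee of Theorem 2.2 depends on how admins bid. Aggressive bidders with ineffective treatments can occupy the top ranks while revealing nothing about position.

**Proposition 4.3.** *For every even $k$, there are $n$, $p$, budgets, bids, $\tau$ and $\alpha$ for which $\sum_a\rho_a>k^2/4$.*

## 5 Discussion and future directions

A competitor can push an admin down by one rank, but it also contributes one experiment from which ranks can be calibrated. At equilibrium, the second effect keeps the cost of unknown discount factors bounded, however many competitors there are.

Our guarantee is an average over admins, and it cannot hold for each of them. By Theorem 2.2(b), an admin with the only nonzero effect pays the entire excess. It would be interesting to design transfers that share this cost and make truthful pooling attractive.

We have also assumed independent Gaussian measurements and discount factors common to all admins, and Theorem 2.3 gives no rate for its $o(1)$ terms. Natural next steps are explicit bounds for small markets, and markets with several types of treatment, each with its own discount factors.

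## A Appendix

### A.1 Properties of the allocation rule

We generate each round by giving every bidder an independent activation and an independent uniform priority in $[0,1]$. The active unranked bidder with the smallest priority wins. If the unranked bidders have activation probabilities $\pi_b$, then $a$ wins the round with probability
$$\omega_a=\pi_a\int_0^1\prod_{b\ne a}(1-u\pi_b)\,du. \tag{1}$$

For any $m\ge1$, consider $k$ rounds with $m$ bidders who each bid one unit. Let $\nu^{(m)}_r$ be the probability that a given bidder receives rank $r$, and let $\Phi_m(r)=\sum_{s\le r}\nu_s^{(m)}$.

**Lemma A.1.** *The following hold for $1\le r\le k$.*

*(a) $\nu_r^{(m)}$ is nonincreasing in $r$, and $1-\Phi_m(r-1)\le\nu_r^{(m)}/\nu_1^{(m)}$.*

*(b) $\Phi_{m+1}(r)<\Phi_m(r)$.*

*(c) $\nu_r^{(m+1)}\ge\max\{\frac m{m+1},\,1-\frac p2\}\,\nu_r^{(m)}$.*

*(d) If $m\le k$, then $\Phi_m(k)/\nu_1^{(m)}=m+O(1)$, with a constant depending only on $p$.*

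*Proof.* (a) Let $U_r$ be the number of unranked bidders before round $r$. By symmetry,
$$m\nu_r^{(m)}=\mathbb E\big(1-q^{U_r}\big), \tag{2}$$
which is nonincreasing in $r$. Concavity gives $1-q^{U_r}\ge U_r(1-q^m)/m=U_r\nu_1^{(m)}$. Now use $\mathbb EU_r/m=1-\Phi_m(r-1)$.

(b) Run slots with $m$ and $m+1$ bidders, using the same randomness for the common bidders. The unranked set of the larger slot always consists of that of the smaller slot and at most one extra bidder. Indeed, if the extra bidder does not win a round, both slots have the same winner or both have none. If it wins, the winner of the smaller slot, if any, becomes the new extra bidder.

This proves the weak inequality. It is strict because, with positive probability, a given bidder wins round 1 only in the smaller slot and is never active again.

(c) The coupling and (2) give the factor $m/(m+1)$. For the other factor, condition on a history in which a given bidder is one of $j$ unranked bidders in the smaller slot. It wins the next round there with probability $p\int_0^1(1-up)^{j-1}du$. In the larger slot, it wins with probability at least
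$$p\int_0^1(1-up)^jdu\ge\Big(1-\frac p2\Big)\,p\int_0^1(1-up)^{j-1}du,$$
by Chebyshev's integral inequality.

(d) Call a round idle if some bidder is unranked but none is active. Since $m\le k$, the number of bidders who are never ranked is at most the number of idle rounds. Its expectation is at most $\sum_{j\ge1}q^j/(1-q^j)=O(1)$. The ratio is therefore $(m-O(1))/(1-q^m)=m+O(1)$. ∎

### A.2 Proofs for the results of Section 2

*Proof of Theorem 2.2.* For a direction $(u,w)$ in parameter space, set $w_1=0$ and $\Delta_{ar}=\alpha_ru_a+\tau_aw_r$. The quadratic form of $J$ is
$$J[u,w]=\sum_{a,r}N_{ar}\Delta_{ar}^2 .$$
All $N_{ar}$ are positive. If the form vanishes, rank 1 forces $u=0$, and then $\tau\ne0$ forces $w=0$. Hence $J$ is invertible. Write
$$J=\begin{pmatrix}D&G\\G^\top&E\end{pmatrix},\qquad J^{-1}=\begin{pmatrix}V&U\\U^\top&W\end{pmatrix}.$$
Here $D=\operatorname{diag}(S_a)$ and, for $r\ge2$, $G_{ar}=N_{ar}\tau_a\alpha_r$. The matrix $E$ is diagonal with entries $E_r=\sum_aN_{ar}\tau_a^2$.

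(a) Taking traces in $DV+GU^\top=I_k$ and $G^\top U+EW=I_{k-1}$ gives
$$\sum_a\rho_a=\sum_{r\ge2}(E_rW_{rr}-1). \tag{3}$$
Since $\Delta_{a1}=u_a$, we have $E_rw_r=\sum_aN_{ar}\tau_a(\Delta_{ar}-\alpha_r\Delta_{a1})$. Lemma A.1(a) gives $N_{ar}\le N_{a1}$. By Cauchy–Schwarz,
$$E_r^2w_r^2\le\Big(E_r+\alpha_r^2\sum_a\frac{N_{ar}^2\tau_a^2}{N_{a1}}\Big)J[u,w]\le(1+\alpha_r^2)\,E_r\,J[u,w].$$
As $W_{rr}=\max_{(u,w)\ne0}w_r^2/J[u,w]$, it follows that $E_rW_{rr}\le1+\alpha_r^2$. Substituting into (3) proves (a).

(b) We use only that $N_{ar}=B_a\nu_r$, with a common $\nu$, for all admins with $\tau_a\ne0$. Put
$$\kappa'=\frac{\sum_r\nu_r\alpha_r^2}{\nu_1},\qquad z_a=\frac{\sqrt{B_a}\,\tau_a}{(\sum_bB_b\tau_b^2)^{1/2}} .$$
Direct multiplication gives $D^{-1/2}GE^{-1}G^\top D^{-1/2}=(1-1/\kappa')zz^\top$. Since $V=(D-GE^{-1}G^\top)^{-1}$ and $\|z\|=1$,
$$D^{1/2}VD^{1/2}=I+(\kappa'-1)zz^\top. \tag{4}$$
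With equal loads, $\kappa'=\kappa_a=\kappa$. The diagonal of (4) gives (b). ∎

*Proof of Theorem 2.3.* The proof uses Proposition 4.1, Lemma 3.2 and Theorem 3.1, which are proved independently below.

By Proposition 4.1, the allocation is balanced. Let $m$ be the smallest positive load, so that every nonempty slot has load $m$ or $m+1$. Fix $\varepsilon\in(0,1/2)$. Constants in Steps 1–4 may depend on $\varepsilon$ and $p$.

**Step 1: Choosing ranks and sample sizes.** We choose $R\le k$ and positive numbers $H_{ar}$, for $r\le R$, that do not depend on $(\tau,\alpha)$. For a constant $c>0$, they will satisfy
$$H_{ar}\le(1-\varepsilon)N_{ar},\qquad N_{ar}\ge cN_{a1},\qquad \tilde S_a:=\sum_{r\le R}H_{ar}\alpha_r^2\ge(1-\varepsilon)^3S_a. \tag{5}$$

We use the following observation. If a bidder is ranked within $R$ rounds with probability at least $1-\varepsilon$, then the first $R$ ranks carry at least a fraction $1-\varepsilon$ of the slot's sample value. Indeed, they contribute at least $(1-\varepsilon)\alpha_R^2$, while later ranks contribute at most $\varepsilon\alpha_R^2$.

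*Crowded case: $m\ge1/\varepsilon$.* Write $\nu=\nu^{(m)}$. Lemma A.1(b,c) and summation by parts give
$$N_{ar}\ge(1-\varepsilon)B_a\nu_r,\qquad N_{a1}\le B_a\nu_1,\qquad S_a\le B_a\sum_r\nu_r\alpha_r^2. \tag{6}$$
Let $R$ be the last rank with $\nu_R\ge\varepsilon\nu_1$, and set $H_{ar}=(1-\varepsilon)^2B_a\nu_r$. Either $R=k$, or Lemma A.1(a) gives $1-\Phi_m(R)<\varepsilon$. The observation and (6) now give (5), with $c=\varepsilon(1-\varepsilon)$.

*Uncrowded case: $m<1/\varepsilon$.* Loads are at most $2/\varepsilon$, so an unranked bidder wins each round with probability at least $p\varepsilon/2$. Take $R=\lceil2\log(1/\varepsilon)/(p\varepsilon)\rceil$, which is at most $k$ for large $k$, and set $H_{ar}=(1-\varepsilon)N_{ar}$. The observation gives the last condition of (5). The event that nobody is active before round $r$ gives the middle one, with $c=q^{2R/\varepsilon}$.

**Step 2: Reduction to a Gaussian matrix.** Call admin $a$ *short* if $n_{ar}<H_{ar}$ for some $r\le R$. We estimate the effect of a short admin by zero. Each $n_{ar}$ is a sum of independent indicators, and $S_a\le kN_{a1}$. The Chernoff bound gives, uniformly in $a$,
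$$S_a\,\mathbb P(a\text{ is short})\le k^2N_{a1}\exp(-c\varepsilon^2N_{a1}/2)=o(1). \tag{7}$$

If $a$ is not short and $r\le R$, let $X_{ar}$ be $\sqrt{H_{ar}}$ times its mean measurement at rank $r$, plus independent $\mathcal N(0,1-H_{ar}/n_{ar})$ noise. Fill the remaining entries of a $k\times k$ matrix with independent standard normals. Conditionally on the allocation,
$$X_{ar}=\sqrt{H_{ar}}\,\tau_a^\circ\alpha_r+Z_{ar},$$
where the $Z_{ar}$ are independent standard normals, $\tau_a^\circ=\tau_a\mathbf 1\{a\text{ is not short}\}$, and $H_{ar}=0$ for $r>R$.

In Steps 3 and 4, we construct $\tilde\tau(X)$ such that, uniformly in $(\tau^\circ,\alpha)$,
$$\mathbb E\sum_a\tilde S_a(\tilde\tau_a-\tau_a^\circ)^2\le\Big(\frac{(1+\varepsilon)^2}{1-\varepsilon}+o(1)\Big)(k+\kappa). \tag{8}$$
Use $\tilde\tau_a$ for every admin who is not short. Then (5), (7), (8) and $|\tau_a|\le1$ give
$$\Pi\le\frac{(1+\varepsilon)^2}{(1-\varepsilon)^4}\Big(1+\frac\kappa k\Big)+o(1).$$
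Since $\kappa\le k$, letting $\varepsilon\to0$ sufficiently slowly proves (a).

**Step 3: The crowded case.** Let $s=\sum_{r\le R}\nu_r\alpha_r^2$. The mean of $X$ is $M=\theta v^\top$, where
$$\theta_a=\tilde S_a^{1/2}\tau_a^\circ,\qquad v_r=\alpha_r\sqrt{\nu_r/s}\;\mathbf 1\{r\le R\}.$$
The vector $v$ has unit length. For every $a$, we have $\tilde S_a/H_{a1}=s/\nu_1=v_1^{-2}$, and (6) gives $v_1^{-2}\le\kappa/(1-\varepsilon)$.

Set $\tilde\tau_a=\hat M_{a1}/\sqrt{H_{a1}}$. By Lemma 3.2, the left side of (8) equals
$$v_1^{-2}\,\mathbb E\|(\hat M-M)e_1\|^2\le\big((1+\varepsilon)^2+o(1)\big)\big(v_1^{-2}+k-1\big).$$
This proves (8).

**Step 4: The uncrowded case.** Keep only the first $R$ columns of $X$, and recall that $R$ is now a constant. Put $d_{ar}=\sqrt{H_{ar}/H_{a1}}\in[\sqrt c,1]$ and $\theta_a=\sqrt{H_{a1}}\,\tau_a^\circ$. Then $X_{ar}=d_{ar}\alpha_r\theta_a+Z_{ar}$. With $\tilde\tau_a=\hat\theta_a/\sqrt{H_{a1}}$, the loss in (8) is $\|\hat\theta-\theta\|_*^2$, where
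$$\|z\|_*^2=\sum_a\Big(\sum_rd_{ar}^2\alpha_r^2\Big)z_a^2\le R\|z\|^2 .$$

For $\gamma\in[0,1]^R$ with $\gamma_1=1$, define
$$\hat\theta_a(\gamma)=\frac{\sum_rd_{ar}\gamma_rX_{ar}}{\sum_rd_{ar}^2\gamma_r^2}.$$
Then $\mathbb E\|\hat\theta(\alpha)-\theta\|_*^2=k$. The denominators are at least one, so
$$\|\hat\theta(\gamma)-\hat\theta(\alpha)\|_*\le C\|\gamma-\alpha\|_\infty\|X\|_F. \tag{9}$$

Let $T_1=\sum_a(X_{a1}^2-1)$, and let $T_r=\sum_aX_{a1}X_{ar}/d_{ar}$ for $r\ge2$. If $T_1\le k^{3/4}$, output $\hat\theta=0$. Otherwise output $\hat\theta(\hat\alpha)$, where $\hat\alpha_r$ is $T_r/T_1$ clipped to $[0,1]$.

Write $t=\|\theta\|^2$ and $\xi=\max_r|T_r-\alpha_rt|$. Each $T_r-\alpha_rt$ is a centered quadratic polynomial in Gaussians with variance $O(t+k)$. By the equivalence of moments of such polynomials, $\mathbb E\xi^4=O((t+k)^2)$. Likewise $\mathbb E\|X\|_F^4=O((t+k)^2)$.

On the event $T_1>k^{3/4}$, we have $T_1|\hat\alpha_r-\alpha_r|\le2\xi$. Together with $t\le T_1+\xi$ and $|\hat\alpha_r-\alpha_r|\le1$, this gives
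$$\|\hat\alpha-\alpha\|_\infty\le\frac{3\xi}{\max\{t,k^{3/4}\}} .$$
By (9) and Cauchy–Schwarz,
$$\mathbb E\Big[\|\hat\theta(\hat\alpha)-\hat\theta(\alpha)\|_*^2\,\mathbf 1\{T_1>k^{3/4}\}\Big]=O\Big(\frac{(t+k)^2}{\max\{t,k^{3/4}\}^2}\Big)=O(\sqrt k).$$
This event therefore contributes at most $(\sqrt k+O(k^{1/4}))^2$ to the risk.

The complementary event contributes at most $Rt\,\mathbb P(T_1\le k^{3/4})$. If $t\le2k^{3/4}$, this is $O(k^{3/4})$. Otherwise, Chebyshev's inequality bounds it by $O((t+k)/t)=O(k^{1/4})$. The total risk is at most $k+O(k^{3/4})$, which proves (8).

**Step 5: Parts (b) and (c).** The quantity $\kappa$ is largest at $\alpha\equiv1$. Every positive load is within one of $k\bar B/n$. At $\alpha\equiv1$, Lemma A.1(d) therefore shows that $\kappa$ and all the $\kappa_a$ equal $k\bar B/n+O(1)$. Part (a) gives the upper bound in (b). Theorem 3.1, applied at $\alpha\equiv1$, gives the lower bounds in (b) and (c). ∎

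### A.3 Proofs for the results of Section 3

*Proof of Theorem 3.1.* We may clip the estimator to $[-1,1]$. Draw the coordinates of $\vartheta=(\tau_1,\dots,\tau_k,\beta)$ independently from the density $\frac2\delta\sin^2(\pi(1-z)/\delta)$ on $[1-\delta,1]$. This density has Fisher information $4\pi^2/\delta^2$. Let $\lambda$ be the product prior, and let $I(\vartheta)$ be the Fisher information of the data. Expectations in this proof include the prior, and $S_a$ is evaluated at $\alpha$.

Let $h$ be the joint density of the data and $\vartheta$, and let $\psi(\vartheta)$ be a smooth vector field. Integration by parts gives $\mathbb E[(\hat\tau_a-\tau_a)\operatorname{div}(h\psi)/h]=\mathbb E\psi_a$. The score has conditional mean zero, so Cauchy–Schwarz yields the van Trees inequality
$$\mathbb E(\hat\tau_a-\tau_a)^2\ge\frac{(\mathbb E\psi_a)^2}{\mathbb E\,\psi^\top I\psi+\mathbb E\big(\operatorname{div}(\lambda\psi)/\lambda\big)^2}. \tag{10}$$

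Put $Q=\sum_bN_{b1}$, $c_a=S_a/Q$ and $g=(\tau,-\beta)$. Choose $\psi=e_a+c_ag$. The numerator of (10) is at least $(1-\delta)^2(1+c_a)^2$.

Along $g$, the derivative of admin $b$'s mean is $\tau_b$ at rank 1 and zero at all other ranks. Hence
$$\psi^\top I\psi\le S_a+2c_aN_{a1}+c_a^2Q=S_a\big(1+c_a+2N_{a1}/Q\big).$$

The quantity $\operatorname{div}(\lambda g)/\lambda$ is a sum of $k+1$ independent centered terms, each with variance $O(\delta^{-2})$. The prior term in (10) is thus $O(\delta^{-2}(1+c_a^2k))$. Since $S_a\ge\delta^{-4}$ and $Q\ge k\delta^{-4}$, it is $O(\delta^2S_a(1+c_a))$.

Using $A^2/(A+d)\ge A-d$ with $A=1+c_a$, we obtain
$$S_a\,\mathbb E(\hat\tau_a-\tau_a)^2\ge(1-O(\delta))\big(1+c_a-2N_{a1}/Q\big).$$
The last factor sums over $a$ to $k+\kappa-2$. The sample value at $\alpha^\beta$ is at least $(1-\delta)^2S_a$, and the first claim follows.

For an isolated admin, apply (10) to its own data with $\psi=\tau_ae_a-\beta e_{k+1}$. The numerator is at least $(1-\delta)^2$, and $\psi^\top I\psi=N_{a1}\tau_a^2\le N_{a1}$. The prior term is $O(\delta^{-2})=O(\delta^2N_{a1})$. Its Bayes risk is therefore at least $(1-O(\delta))/N_{a1}$, which gives the second claim. ∎

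*Proof of Lemma 3.2.* Write $X/\sqrt k=xuv^\top+W$, where $x\ge0$, $\|u\|=1$ and $W=Z/\sqrt k$. Let $c=\langle\hat u,u\rangle$, $d=\langle\hat v,v\rangle$, $\eta=\eta(y)$ and $w=\|W\|_{\rm op}$.

We use the following result of Benaych-Georges and Nadakuditi (2012, Section 3.1), with all limits in probability. For fixed $x\le1$, we have $y\to2$. For fixed $x>1$,
$$y\to x+1/x,\qquad c^2\to1-x^{-2},\qquad d^2\to1-x^{-2}. \tag{11}$$
We also use the standard facts that $w\to2$ and that each moment of $w$ is bounded in $k$.

**Step 1: Symmetry.** Let $\Gamma=\mathbb E(\hat M-M)^\top(\hat M-M)$. If an orthogonal matrix $O$ fixes $v$, then $XO$ has the law of $X$, $MO=M$, and $\hat M(XO)=\hat M(X)O$. Thus $O^\top\Gamma O=\Gamma$, so $\Gamma$ is a linear combination of $vv^\top$ and $I-vv^\top$. Computing its trace on the two subspaces gives
$$\Gamma_{11}=k\,v_1^2\,\mathbb EA+\frac k{k-1}(1-v_1^2)\,\mathbb EA',$$
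where
$$A=\|\eta d\hat u-xu\|^2,\qquad A'=\eta^2(1-d^2).$$
The laws of $A$ and $A'$ depend only on $k$ and $x$. It suffices to show that both expectations have limit superior at most $(1+\varepsilon)^2$ along any sequence $x=x_k$. Passing to a subsequence, we may assume that $x_k\to x_\infty\in[0,\infty]$.

**Step 2: Uniform integrability.** The singular vector equations are
$$y\hat u=xdu+W\hat v,\qquad y\hat v=xcv+W^\top\hat u .$$
They imply
$$y\sqrt{1-c^2}\le w,\qquad y\sqrt{1-d^2}\le\|W^\top\hat u\|\le w, \tag{12}$$
$$\eta d\hat u-xu=(\eta-y)d\hat u-x(1-d^2)u+dW\hat v. \tag{13}$$
We have $0\le y-\eta\le3$ and $|y-x|\le w$. By (12),
$$x(1-d^2)\le(y+w)\min\{1,w^2/y^2\}\le2w .$$
Hence $A\le(3+3w)^2$ and $A'\le w^2$. Both are uniformly integrable, so bounds in probability suffice.

**Step 3: Strong signals.** Suppose that $x_\infty=\infty$. Then $y\to\infty$, and (12) gives $c^2,d^2\to1$. The first two terms on the right of (13) tend to zero. Moreover, $\|W\hat v\|=\|Wv\|+o_P(1)\to1$, and likewise $\|W^\top\hat u\|\to1$. By (12) and (13), both $A$ and $A'$ are at most $1+o_P(1)$.

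**Step 4: Bounded signals.** Suppose that $x_\infty<\infty$. By Weyl's inequality, $y$ has the same limit as at the fixed value $x_\infty$. If $x_\infty\le1$, then $\eta=0$ with probability tending to one. In that case $A\to x_\infty^2\le1$ and $A'\to0$.

Now let $x_\infty>1$. The second singular value is at most $w$, so the top singular value is separated from it by a gap bounded away from zero, with probability tending to one. Replacing $x_\infty$ by $x_k$ perturbs the matrix by $o(1)$ in operator norm. By the Davis–Kahan theorem, (11) therefore holds along the sequence. Also $cd>0$ with probability tending to one, because $y\le xcd+w$.

On the event $\eta\ne0$, we have $\eta=x_\infty+o_P(1)$, and thus
$$A=\eta^2d^2-2\eta xcd+x^2=1+o_P(1),\qquad A'=1+o_P(1).$$
On the event $\eta=0$, we have $A=x^2$ and $A'=0$. The probability of this event tends to zero unless $x_\infty\le1+\varepsilon$. In all cases, $A$ and $A'$ are at most $(1+\varepsilon)^2+o_P(1)$. ∎

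### A.4 Proofs for the results of Section 4

*Proof of Proposition 4.1.* Consider one slot with bids $x_a$, and put $\pi_a=1-q^{x_a}$. Let $F_a(r)$ be the probability that $a$ is ranked within $r$ rounds. With $\alpha_{k+1}=0$, the slot's value to $a$ is the convex combination
$$f_a=\sum_r(\alpha_r^2-\alpha_{r+1}^2)F_a(r).$$
Let $\phi_L$ be this value for one of $L$ unit bidders. By Lemma A.1(b,c),
$$(1-p/2)\,\phi_L\le\phi_{L+1}<\phi_L. \tag{14}$$

**Property 1: $F_a(r)$ is strictly increasing and concave in $\pi_a$, and also in $x_a$.** Run the slot without $a$. Let $K$ count the rounds among the first $r$ in which the priority of $a$ precedes that of every active unranked rival. Until $a$ wins, its presence changes nothing. Hence
$$F_a(r)=1-\mathbb E(1-\pi_a)^K=1-\mathbb Eq^{x_aK}.$$
The law of $K$ does not depend on $x_a$, and $\mathbb P(K\ge1)>0$.

**Property 2: A unit bid against rivals with total bid $L$ is worth at least $\phi_{L+1}$, and strictly more if some rival bids at least two.** We show $F_a(r)\ge\Phi_{L+1}(r)$ by induction on $r$. The case $L=0$ is trivial.

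Jensen's inequality gives $1-u+uq^x\ge(1-up)^x$, strictly for $x\ge2$ and $0<u<1$. By (1), $\omega_a$ is therefore at least its value against $L$ unit bidders. If a rival wins the first round, the total rival bid drops to at most $L-1$. Induction and Lemma A.1(b) give
$$F_a(r)\ge q^{L+1}\Phi_{L+1}(r-1)+\omega_a+(1-q^{L+1}-\omega_a)\,\Phi_L(r-1).$$
The right side is strictly increasing in $\omega_a$. It equals $\Phi_{L+1}(r)$ when $\omega_a$ takes its value against unit bidders. This proves both claims.

**Property 3: On a slot with load $L$, a highest bidder $a$ has $f_a\le x_a\phi_L$.** First, $\sum_bF_b(r)\le L\Phi_L(r)$, by induction on $r$. Indeed, the first round has a winner with probability $1-q^L$, just as with unit bids. A win leaves load at most $L-1$, and $j\Phi_j(r-1)$ is nondecreasing in $j$ by Lemma A.1(c).

It remains to show that $F_a(r)/x_a\le F_b(r)/x_b$ whenever $x_a\ge x_b\ge1$. Consider the affine function
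$$\ell(u)=\frac{\pi_b(1-u\pi_a)}{x_b}-\frac{\pi_a(1-u\pi_b)}{x_a}.$$
It is nonnegative at $0$ and at $1/2$, because $1-q^x$ and $(1-q^x)/(1+q^x)$ are concave in $x\ge0$ and vanish at zero. Under the nonincreasing weight $\prod_{j\ne a,b}(1-u\pi_j)$ on $[0,1]$, the mean of $u$ lies in $[0,1/2]$. So (1) gives $\omega_a/x_a\le\omega_b/x_b$. It also gives $\omega_b\le\omega_a$.

Now induct on $r$, conditioning on the first round. Outcomes in which neither $a$ nor $b$ wins are covered by the induction hypothesis. Let $\chi(x)$ be the probability that a bid $x$ is ranked within $r-1$ rounds against the bidders other than $a$ and $b$. The remaining outcomes contribute
$$\frac{\omega_a}{x_a}+\omega_b\frac{\chi(x_a)}{x_a}\quad\text{to }\frac{F_a(r)}{x_a},\qquad\quad
\frac{\omega_b}{x_b}+\omega_a\frac{\chi(x_b)}{x_b}\quad\text{to }\frac{F_b(r)}{x_b}.$$
By Property 1, $\chi(x)/x$ is nonincreasing. The first expression is therefore at most the second.

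**Property 4: If a highest bidder on a slot with load $L$ bids $x\ge2$, its last unit is worth less than $\phi_{L+1}$.** By concavity in $\pi_a$, removing that unit loses at most a fraction $pq^{x-1}/(1-q^x)$ of $f_a$. By Property 3 and (14), the loss is at most
$$\frac{x\,\phi_L}{1+q^{-1}+\dots+q^{-(x-1)}}\le\frac{2q}{1+q}\,\phi_L<\frac{1+q}2\,\phi_L\le\phi_{L+1}.$$

**Every equilibrium is balanced.** Budgets are spent, by Property 1. Suppose that some bid is at least two. Among the slots with such a bid, choose $t$ with the largest load $L$, and let $a$ be a highest bidder there. Since $B_a\le n$, there is a slot $t'$ on which $a$ does not bid. Let $L'$ be its load.

Moving one unit from $t$ to $t'$ is not profitable. Properties 2 and 4 therefore give $\phi_{L'+1}<\phi_{L+1}$, so $L'>L$. By the choice of $t$, slot $t'$ has only unit bids. It has more bidders than $t$, so one of them does not bid on $t$. By Property 2, that bidder gets more than $\phi_{L+1}\ge\phi_{L'}$ by moving its unit to $t$, a contradiction.

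All bids are thus $0$ or $1$. If two loads differed by at least two, some bidder on the heavier slot would be absent from the lighter one. By (14), it would gain by moving.

**Every balanced allocation is an equilibrium.** Let the loads lie in $\{m,m+1\}$, with $m\ge0$. Removing a unit loses at least $\phi_{m+1}$. Placing a first unit on a new slot gains at most $\phi_{m+1}$. Placing a second unit on a current slot gains less than $\phi_{m+1}$, by Property 4. Further units gain no more, by Property 1. A deviation adds at most as many units as it removes, so it is not profitable. ∎

*Proof of Corollary 4.2.* Let primes denote quantities after a deviation by $a$, with $V_a'=\infty$ if $a$ stops bidding. Proposition 4.1 gives
$$V_a'\ge\frac1{S_a'}\ge\frac1{S_a}=\frac{V_a}{1+\rho_a}.$$
By Theorem 2.2(a), at most $(\|\alpha\|_2^2-1)/\delta$ admins have $\rho_a>\delta$. ∎

*Proof of Proposition 4.3.* Let $k=2h$ and $\alpha\equiv1$. Give $h$ admins budget $n$ and effect $0$, and give the other $h$ admins budget $1$ and effect $1$. Everyone places the entire budget on the same slot.

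The admins with nonzero effects share a rank distribution $\nu$. By (4), $\sum_a\rho_a=\sum_{r\ge2}\nu_r/\nu_1$.

In the limit $n\to\infty$, the large bidders are always active, so (1) gives $\nu_1\le p/(h+1)$. If no small bidder is active before round $r>h$, then all large bidders have been ranked by that round. Hence $\nu_r\ge p(1-O(p))$ for $r>h$, as $p\to0$ with $k$ fixed. In this limit $\sum_a\rho_a\ge h(h+1)(1-O(p))$. It therefore exceeds $h^2=k^2/4$ for small $p$ and sufficiently large $n$. ∎
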